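# Calibrated Recommendations under Exposure Caps: How Far Minimum-Cost Flow Extends

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recommendation list is calibrated when its mix of content categories matches the mix in the user's history. For items with one category each, Abdollahpouri et al. showed that a minimum-cost flow optimally balances slot-dependent relevance against KL miscalibration for a single user. A platform, however, serves many users and may cap how often each item is shown. We determine, up to constant factors, how much of this optimality survives.

Consider lists of $n\ge2$ slots, $c\ge2$ disjoint categories and arbitrary slot-dependent scores. Let $s=\min(c,n)$, and allow each cap to be exceeded by $\Delta$. Assuming P ≠ NP, the best additive loss per user that can be guaranteed in polynomial time is $\Theta(1)$ for $\Delta=0$, is $\Theta(s/(n\Delta^2))$ for $1\le\Delta\le\gamma\sqrt s$, and is arbitrarily small for $\Delta\ge C\sqrt s$. Here $\gamma$ and $C$ are absolute constants. When caps apply to providers instead of items, the middle rate becomes $\Theta(s/(n\Delta))$ and the transition moves to $\Delta=\Theta(s)$.

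**CCS CONCEPTS:** Information systems → Personalization; Theory of computation → Approximation algorithms analysis.

**KEYWORDS:** recommender systems, calibration, exposure, network flows, discrepancy

## 1 INTRODUCTION

Recommender systems are judged on more than the relevance of individual items. Users want lists that reflect the range of their interests. Platforms need to control how often each item appears, because stock is limited or because a few popular items would otherwise take most of the attention. The first requirement concerns each list separately, while the second ties all lists together.

Steck [19] formalized the first requirement as *calibration* and gave a greedy algorithm. Seymen et al. [18] used mixed integer programming, and Kleinberg et al. [12] gave approximation algorithms for users with decaying attention. Abdollahpouri et al. [1] allowed an arbitrary score for each item in each slot, and showed that a minimum-cost flow solves the problem exactly when each item is counted in one category. Their theorem concerns a single user.

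Flows are also a standard tool for the second requirement [3, 15]. Antikacioglu et al. [2] optimize category diversity and item-side objectives in one network, using scores that do not depend on the slot. It is natural to hope that a larger network could combine all of these features. The closest general guarantee we know is due to Nguyen et al. [16]: a fractional allocation of bundles of $n$ goods can be rounded without loss of value while exceeding each supply by at most $n-1$. We know of no earlier lower bound on this excess for calibration, and no analysis of what a smaller excess costs.

In this paper, we show that the combined problem is hard and find its approximation threshold. All results are for single-category items and arbitrary slot-dependent scores. With $n$ slots, $c$ categories and $s=\min(c,n)$, our contributions are the following:

- We show that if caps may be exceeded by $\Delta$, where $1\le\Delta\le\gamma\sqrt s$, then a loss of order $s/(n\Delta^2)$ per user is NP-hard to avoid. This holds even when maximally relevant, perfectly calibrated lists exist within the caps.
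- We show that with strict caps a constant loss is NP-hard to avoid, for two categories and every list length $n\ge2$.
- We give algorithms that match both bounds up to constant factors. An excess of $O(\sqrt s)$, independent of the numbers of users and items, restores optimality to any desired precision.
- We obtain the corresponding tight bounds for caps on providers.

## 2 CALIBRATION UNDER EXPOSURE CAPS

Consider a listener whose history is half music and half podcasts, and a page with two slots. One song and one podcast suit the first slot, and a different song and podcast suit the second. There are two ideal lists, and they share no item. If a cap forces a change in the first slot, calibration forces a change in the second, which may push another item over its cap. With more categories, such chains of forced changes become longer.

We now define the problem. There are $N$ users and $m$ items, and each item belongs to one of at most $c$ categories. User $u$ has $n$ slots, a rational score $A^u_{ij}$ for item $i$ in slot $j$, and a rational target distribution $p_u$ with positive entries. A list $M^u\in\{0,1\}^{m\times n}$ places one item in every slot and uses no item twice. If it contains $y_{uk}$ items of category $k$, we set $q_u(k)=y_{uk}/n$. The objective is

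$$F=\frac1N\sum_u F_u,\qquad F_u=\sum_{i,j}A^u_{ij}M^u_{ij}-\sum_k q_u(k)\ln\frac{q_u(k)}{p_u(k)}. \tag{1}$$

Here $F_u$ is the objective of [1, Eq. 6] divided by its weight $\lambda\in(0,1)$, with the factor $(1-\lambda)/\lambda$ absorbed into the scores.

The *exposure* $e_i$ of item $i$ is the number of lists containing it. Each item has an integer cap $b_i\ge0$. We assume that some lists respect all caps, and write OPT for the best value of $F$ among them. Lists have *overshoot* at most $\Delta$ if $e_i\le b_i+\Delta$ for all $i$.

Removing any one ingredient leaves a flow problem. Without caps, we can apply [1] to each user. Without calibration, we route flow from slots through user–item pairs to items. With slot-independent scores, we route it from users through user–category pairs to items, as in [2].

For fixed integers $n,c,\Delta$, let $\varepsilon^*(n,c,\Delta)$ be the infimum of all $\varepsilon\ge0$ for which some polynomial-time algorithm always returns lists with overshoot at most $\Delta$ and $F\ge \mathrm{OPT}-\varepsilon$.

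**Theorem 2.1.** *Assume P ≠ NP. There are absolute constants $\gamma,C>0$ such that, for all $n,c\ge2$ and $s=\min(c,n)$,*

$$\varepsilon^*(n,c,\Delta)=\begin{cases}\Theta(1)&\text{if }\Delta=0,\\ \Theta\big(s/(n\Delta^2)\big)&\text{if }1\le\Delta\le\gamma\sqrt s,\\ 0&\text{if }\Delta\ge C\sqrt s.\end{cases}$$

*The constants implied by $\Theta$ are absolute.*

Section 3 proves the upper bounds and Section 4 proves the lower bounds.

## 3 FLOW ROUNDING FOR CAPPED CALIBRATION

We give each user a copy of the network of [1], merging the nodes that represent the same item or the same category. It consists of:

1. $n$ slot nodes, each supplying one unit of flow.
2. $m$ item nodes. The edge from slot $j$ to item $i$ carries $x_{uij}\ge0$.
3. One node per category. The *item edge* from $i$ to its category carries $x_{ui}=\sum_jx_{uij}\le1$.
4. A sink. The edge from category $k$ to the sink carries $y_{uk}$, the sum of $x_{ui}$ over the items of that category.

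Let $P$ be the polytope of all such vectors $x=(x_{uij})$, and put $e_i=\sum_ux_{ui}$. The integral points of $P$ are exactly the choices of lists.

Let $\varphi(y)=y\ln y$, and let $\bar\varphi\ge\varphi$ be its linear interpolation between consecutive integers. Define

$$\bar F(x)=\frac1N\sum_{u,i,j}A^u_{ij}x_{uij}-\frac1{Nn}\sum_{u,k}\Big(\bar\varphi(y_{uk})-y_{uk}\ln\big(np_u(k)\big)\Big).$$

This function is concave and piecewise linear, and it equals $F$ at integral points. Maximizing it over $P$ subject to the caps is a linear program, whose value LP is at least OPT.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Given an instance, an integer $\Delta\ge0$ and $\eta\in(0,1)$, one can compute lists with overshoot at most $\Delta$ and $F\ge\mathrm{LP}-\varepsilon-\eta$, where*

- *$\varepsilon=\ln3$ if $\Delta=0$;*
- *$\varepsilon=Cs/(n\Delta^2)$ if $\Delta\ge1$;*
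- *$\varepsilon=0$ if $\Delta\ge C\sqrt s$.*

*The running time is polynomial in the input size and $\log(1/\eta)$, with $n$ and $c$ part of the input.*

All constraints below are rational and are handled exactly. We evaluate logarithms to polynomially many bits, and charge to $\eta$ the resulting errors in the polynomially many steps that maximize or compare objective values.

The proof uses a linearization of $\bar F$. For $x\in P$, let $I_{uk}=[\lfloor y_{uk}\rfloor,\lfloor y_{uk}\rfloor+1]$. In each term of $\bar F$, replace $\bar\varphi$ by the affine function that agrees with it on $I_{uk}$. This gives an affine function $\Psi_x$ with $\Psi_x(x)=\bar F(x)$.

**Proposition 3.2.** *Let $x,x'\in P$, and let $d_{uk}$ be the distance from $y'_{uk}$ to $I_{uk}$. Then*

$$\bar F(x')\ge\Psi_x(x')-\frac{24}{Nn}\sum_{u,k}\frac{d_{uk}\lceil d_{uk}\rceil}{1+y_{uk}}.$$

*Proof.* Fix $u,k$ and drop the indices. Let $a=\lfloor y\rfloor$, and let $g$ be $\bar\varphi$ minus the line through $(a,\varphi(a))$ and $(a+1,\varphi(a+1))$. This line is parallel to the tangent to $\varphi$ at some $\zeta\in(a,a+1)$, and lies above that tangent. If $a=0$, then $\zeta=1/e$. In all cases $\zeta\ge(1+y)/6$.

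For an integer $y'\ge0$ at distance $d\ge1$ from $I$, the inequality $\ln z\le z-1$ gives

$$g(y')\le y'\ln\frac{y'}{\zeta}-y'+\zeta\le\frac{(y'-\zeta)^2}{\zeta}\le\frac{24d^2}{1+y}.$$

The function $g$ is convex and vanishes on $I$. Its value at a real distance $d>0$ is therefore at most $d/\lceil d\rceil$ times its value at distance $\lceil d\rceil$ on the same side. □

Each of the next three algorithms starts from an optimal solution $x$ of the linear program.

### 3.1 No overshoot

Consider the points of $P$ that respect the caps and keep every category count in its interval $I_{uk}$. On this polytope $\bar F=\Psi_x$, so we can find a vertex $z$ with $\bar F(z)=\mathrm{LP}$.

We claim that $z$ has at most $3Nn$ positive coordinates. Their number is at most the rank of the tight constraints restricted to these coordinates, and their total mass is $Nn$. The constraints fall into three families.

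- There are $Nn$ slot constraints.
- A tight category constraint that involves a positive coordinate has mass at least one. There are therefore at most $Nn$ of them.
- A tight constraint $z_{ui}\le1$ has mass one. A tight cap is either a sum of such constraints on the positive coordinates, or has mass at least one outside them. These two types together have rank at most $Nn$.

This proves the claim.

The polytope $P$ with the caps is a flow polytope, with flow going from slots through user–item pairs to items. We can therefore write $z$, in polynomial time, as the mean of a random cap-respecting choice of lists $M$ with polynomially many outcomes.

Fix a user $u$. Let $J$ be a uniform slot independent of $M$, and let $X$ be the category shown to $u$ in slot $J$. Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Since $\frac1n\sum_k\varphi(y_{uk})=\ln n-\mathsf H(y_u/n)$,

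$$\frac1n\sum_k\big(\mathbb E\,\varphi(y_{uk}(M))-\varphi(y_{uk}(z))\big)=\mathsf I(X;M)\le \mathsf I(X;M\mid J)\le \mathsf H(X\mid J).$$

The first inequality uses the independence of $J$ and $M$. The last quantity is at most the average over slots $j$ of the logarithm of the number of positive $z_{uij}$. By the claim and Jensen's inequality, its average over users is at most $\ln3$.

The linear terms are preserved in expectation and $\varphi\le\bar\varphi$. Hence the best outcome has $F\ge\mathrm{LP}-\ln3$.

### 3.2 Overshoot one

We use iterated rounding in the manner of Beck and Fiala [5]; see also [13]. Fix $\Psi=\Psi_x$ at the starting point. Call a variable *free* if it lies in $(0,1)$, and call a pair $(u,i)$ *saturated* if $x_{ui}=1$. A free variable is *open* if its pair is not saturated.

We look for a nonzero direction, supported on the free variables, that preserves:

(a) the sum in each slot that has a free variable;

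(b) the sum in each saturated pair that has a free variable;

(c) the sum of the open variables of each item that has at least three;

(d) the sum of the open variables of each user–category pair that has at least seven.

Give each free variable one token. It sends $1/2$ to its slot. If its pair is saturated, it sends $1/2$ to that pair. Otherwise it sends $1/3$ to its item and $1/6$ to its user–category pair. Equations of types (a) and (b) contain at least two free variables, so every equation receives at least one token.

If an open variable exists, its last $1/6$ goes either to no equation or to an equation that receives at least $7/6$. There are then fewer equations than free variables. If no variable is open, the equations (a) and the equations (b) have the same sum, so they are dependent. In both cases a nonzero direction exists.

Orient this direction so that $\Psi$ does not decrease. Move until a free variable becomes integral or a new pair becomes saturated, and repeat until the point $x'$ is integral.

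The set of open variables only shrinks. An exposure stays fixed until its item has at most two open variables, and afterwards changes by less than 2. Hence $e'_i\le b_i+1$.

Likewise each category count changes by less than 6, so the integer $d_{uk}$ is at most 5. It is nonzero only if $y_{uk}\ge1$ or $y'_{uk}\ge1$, which holds for at most $2s$ categories per user. Proposition 3.2 gives $F(x')\ge\mathrm{LP}-1200s/n$.

### 3.3 Larger overshoot

We round one binary digit at a time, following Lovász et al. [14], and cut long cycles into short paths, as is done for matchings in [4, 8]. The idea that excess demand is governed by the size of an agent's exchanges also appears in [17]. To choose a direction for each path we use the recent solution of the Komlós problem.

**Theorem 3.3 (Guo, Fang and Lu [10, 11]).** *There are an absolute integer $K$ and a deterministic polynomial-time algorithm that, given vectors of Euclidean norm at most one, finds signs for which every coordinate of the signed sum has absolute value at most $K$.*

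The algorithm of [11] is stated for real arithmetic. Polynomial bit complexity on rational inputs is due to Li, as reported in [11, Section 1.2].

Section 3.2 covers $1\le\Delta<7K$ if $C$ is large enough. Assume therefore that $\Delta\ge7K$, and set

$$\Lambda=\lfloor\Delta/(7K)\rfloor,\qquad \omega_\beta=(\beta+1)\Lambda,\qquad L_\beta=\omega_\beta^2 .$$

By integrality of flows, we can first round every edge value up or down to a multiple of $2^{-B}$ while staying in $P$. For a polynomially large $B$, this changes each exposure by at most 1 and changes $\bar F$ by an amount that we charge to $\eta$.

We then perform rounds $\beta=B,\dots,1$. At the start of round $\beta$, all values of the current point $x$ are multiples of $\delta=2^{-\beta}$.

**Finding cycles.** Call an edge *odd* if its value is an odd multiple of $\delta$. By flow conservation, every node meets an even number of odd edges. The odd edges of each user therefore split into edge-disjoint simple undirected cycles.

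Each category node on a cycle meets an item edge of that cycle, and each item on a cycle has a slot as a neighbor. So a cycle has at most $\min(c,2n)\le2s$ category nodes. Also, at most $y_{uk}/\delta$ cycles pass through category $k$ of user $u$, because an odd item edge carries at least $\delta$.

**Cutting cycles.** Keep a cycle whole if it has $r\le L_\beta$ category nodes. Otherwise, start at one of them and cut at every $L_\beta$-th one, making $\lceil r/L_\beta\rceil$ cuts. A given category node is cut for at most a $2/L_\beta$ fraction of the starting points. Choose the start that minimizes the sum of $1/(1+y_{uk})$ over the cut nodes.

If $\mathrm{cut}_{uk}$ is the total number of cuts at category $k$ of user $u$, then

$$\sum_k\frac{\mathrm{cut}_{uk}}{1+y_{uk}}\le\frac{2}{L_\beta\delta}\sum_k\frac{y_{uk}}{1+y_{uk}}\le\frac{2s}{L_\beta\delta}. \tag{2}$$

Call the resulting paths and whole cycles *pieces*. A piece has at most $2L_\beta$ item edges.

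**Choosing directions.** Traverse each piece, assigning $+1$ to forward edges and $-1$ to backward edges. This conserves flow everywhere except at the two category nodes that end a path.

Associate with the piece a vector that has two blocks of coordinates. The first block, indexed by items, holds its values on the item edges divided by $\omega_\beta$. The second, indexed by user–category pairs, holds its inflow minus outflow at the category nodes. The squared norm of this vector is at most $2+2$.

Apply Theorem 3.3 to the halves of these vectors, for all users together. Let $v$ be the resulting signed sum of pieces, and let $D_{uk}$ be its inflow minus outflow at $(u,k)$. Then $v$ is $\pm1$ on odd edges and zero elsewhere. Its sum over the item edges of any one item is at most $2K\omega_\beta$ in absolute value, and

$$|D_{uk}|\le\min(2K,\ 2\,\mathrm{cut}_{uk}).$$

**Updating.** Define $x^\pm$ by adding $\pm\delta v$ on the slot–item edges. The vector $v$ conserves flow at slots and items, and an odd multiple of $\delta$ in $[0,1]$ lies in $[\delta,1-\delta]$. Thus both points lie in $P$, and their coordinates are multiples of $2\delta$. Move to one that satisfies $\Psi_x(x^\pm)\ge\Psi_x(x)$.

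The new count of category $k$ is

$$\big(y_{uk}\pm\delta\, v(k,\mathrm{sink})\big)\pm\delta D_{uk}.$$

The term in parentheses lies in $I_{uk}$, so $d_{uk}\le\min(K,2\delta\,\mathrm{cut}_{uk})$. By Proposition 3.2 and (2), the round lowers $\bar F$ by at most

$$\frac{24}{n}\cdot K\cdot2\delta\cdot\frac{2s}{L_\beta\delta}=\frac{96Ks}{nL_\beta}. \tag{3}$$

**Summing over rounds.** The final point is integral. The total loss is at most $96Ks/(n\Lambda^2)=O(s/(n\Delta^2))$. Each exposure changes by at most

$$1+\sum_{\beta\ge1}2K(\beta+1)\Lambda\,2^{-\beta}=1+6K\Lambda\le\Delta.$$

If $\Lambda^2\ge s$, then no cycle is ever cut, every $d_{uk}$ is zero, and no round loses anything. This completes the proof of Theorem 3.1. □

## 4 OPTIMALITY

We now show that no polynomial-time algorithm improves on these losses by more than a constant factor in the ranges of Theorem 2.1, unless P = NP.

### 4.1 Positive overshoot

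**Theorem 4.1.** *There is an absolute constant $\gamma>0$ such that, for all fixed $n,c,\Delta$ with $1\le\Delta\le\gamma\sqrt s$, it is NP-hard to distinguish between the following cases:*

*(a) some lists respect every cap and have $F=n$;*

*(b) all lists with overshoot at most $\Delta$ have $F\le n-\gamma s/(n\Delta^2)$.*

*This holds even when all scores are 0 or 1 and all users have the same target.*

Charikar et al. [7] proved hardness of discrepancy minimization by multiplying groups of equations by a Hadamard matrix. We follow their outline and represent each Boolean unknown by a user with two ideal lists. There is an additional difficulty here. A user can start with one ideal list and switch to the other partway down, paying only $O(1/n)$ in divergence. Different rows of the matrix then see different assignments. We need a matrix whose discrepancy survives such switches.

**Proposition 4.2.** *Let $w\ge1$ be an integer, and let $t=300w$, $\theta\ge4$ and $h=\lceil\theta\sqrt t\rceil$. There is a matrix $H\in\{\pm1\}^{t\times w}$ with the following properties.*

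*(i) $\|H\rho\|_1\ge t\|\rho\|_2/16$ for every $\rho\in\{-3,\dots,3\}^w$.*

*(ii) For every $\sigma\in\{\pm1\}^t$ there are $R_1,\dots,R_w\ge0$ with $\sum_aR_a\le8t/\theta^2$ such that, for every column $a$, every $\nu\ge0$ and every union $I\subseteq[t]$ of at most $\nu$ intervals,*

$$\Big|\sum_{\ell\in I}\sigma_\ell H_{\ell a}\Big|\le h(2\nu+R_a).$$

*Proof.* Choose the entries independently and uniformly.

For (i), fix $\rho\ne0$. Each coordinate of $H\rho$ has second moment $\|\rho\|_2^2$ and fourth moment at most $3\|\rho\|_2^4$. By the Paley–Zygmund inequality, its absolute value is at least $\|\rho\|_2/2$ with probability at least $3/16$. By Hoeffding's inequality, the probability that fewer than $t/8$ coordinates are this large is at most $e^{-t/128}$. So (i) fails with probability at most $7^we^{-300w/128}<0.7$.

For (ii), fix $\sigma$. The sums $W_a(\tau)=\sum_{\ell\le\tau}\sigma_\ell H_{\ell a}$ are independent simple random walks. For each walk, mark time 0, and then repeatedly mark the first time at which the walk is at distance $h$ from its value at the previous mark. Let $R_a$ be the number of marks in $[1,t]$.

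The walk is always within $h$ of its value at the latest mark. Its increment over an interval containing $r$ marks is therefore at most $h(2+r)$ in absolute value. Summing over the maximal intervals of $I$ gives the displayed inequality.

It remains to bound $\sum_aR_a$. The maximal form of Hoeffding's inequality and the strong Markov property give $\Pr[R_a\ge r]\le(2e^{-\theta^2/2})^r$. Hence

$$\mathbb E\,e^{\theta^2R_a/4}\le\sum_{r\ge0}\big(2e^{-\theta^2/4}\big)^r\le2.$$

By independence and Markov's inequality, $\Pr[\sum_aR_a>8t/\theta^2]\le2^we^{-2t}$. A union bound over $\sigma$ shows that (ii) fails with probability at most $(4/e^2)^t<0.1$. □

*Proof of Theorem 4.1.* A *sparse system* consists of $E$ equations in $N\le2E$ unknowns with values in $\{0,1\}$. Each equation says either that two distinct unknowns sum to 1 or that five distinct unknowns sum to 3. Each unknown occurs in at most six equations. The system is *$\alpha$-far* if every assignment violates at least $\alpha E$ equations.

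For some absolute $\alpha\in(0,1/3]$, it is NP-hard to distinguish satisfiable sparse systems from $\alpha$-far ones. To see this, consider 3CNF formulas with three distinct variables per clause and five occurrences per variable. Feige [9] shows that, for some $\alpha_0>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least an $\alpha_0$ fraction of the clauses.

Introduce an unknown for each literal, and require opposite literals to sum to 1. For each clause, require its three literals and two new unknowns to sum to 3. A satisfying truth assignment extends to a solution. Conversely, an assignment that violates $f$ equations gives a truth assignment that falsifies at most $5f$ clauses. Since $E$ is $8/5$ times the number of clauses, we may take $\alpha=\alpha_0/8$.

**Parameters.** Set

$$\theta=192000/\alpha,\quad w=\lceil10^5/\alpha^2\rceil\Delta^2,\quad t=300w,\quad T=26t,\quad r=\lfloor(s-1)/T\rfloor .$$

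If $\gamma$ is small enough, then $T\le s/2$, and so $r\ge s/(4T)$. Fix $H$ as in Proposition 4.2. Its size does not depend on the input. By taking disjoint copies of the system, we may assume $E\ge26w$.

Each equation shares unknowns with at most 25 others. Color the equations with 26 colors so that equations of the same color share no unknown. Split each color class into *groups* of $w$ equations, padding the last group with empty equations $0=0$. There are $\Gamma\le E/w+26\le2E/w$ groups, so $\Gamma t\le600E$. We index the equations in each group by the columns of $H$.

**Construction.** There is one user per unknown. We build $r$ identical *blocks* on these users, with disjoint slots, items and categories. A block is defined as follows.

1. It has slots $1,\dots,T$ and categories $1,\dots,T$. For a color $g\in[26]$ and a row $\ell\in[t]$, we write $(g,\ell)$ for slot $(g-1)t+\ell$.
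2. A *pool* for slot $j$ has a set of member users and two new items. Its *0-item* has category $j$ and its *1-item* has category $j+1$, taken cyclically.
3. For each group of color $g$, each row $\ell$ and each sign, there is a pool for slot $(g,\ell)$. Its members are the unknowns of those equations $a$ in the group for which $H_{\ell a}$ has that sign. The cap of its 1-item is the sum of the right-hand sides of these equations. The cap of its 0-item is the number of members minus that sum.
4. A user who belongs to no such pool for slot $j$ receives a private pool for that slot, with both caps equal to 1.

In each block slot, a user scores 1 for the two items of their own pool and 0 for all other items.

In each of the remaining $n-rT\ge1$ slots, a user scores 1 only for a private item of cap 1. These items all belong to one additional filler category. The target gives mass $1/n$ to each block category and the remaining mass to the filler category. There are $rT+1\le c$ categories.

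The caps of each pool add up to at least its number of members, so the instance is always feasible.

**Completeness.** Suppose $\xi$ solves the system. Let user $u$ show the $\xi_u$-item of each of their pools, together with their filler items. All caps are respected and every slot scores 1. Each block category appears exactly once in each list, so the divergence is zero and $F=n$.

**Soundness.** Suppose the system is $\alpha$-far, and take any lists with overshoot at most $\Delta$. Within a block, set $z_u(j)=1$ if slot $j$ of user $u$ holds the 1-item of their own pool for that slot, and set $z_u(j)=0$ otherwise. Let $\mathrm{sw}_u$ count the indices $j<T$ with $z_u(j)\ne z_u(j+1)$. Let $\mathrm{miss}_u$ count the slots of the block in which $u$ scores 0. We first show that

$$n-F_u\ge\frac1{2n}\sum_{\text{blocks}}(\mathrm{sw}_u+\mathrm{miss}_u). \tag{4}$$

If any slot of $u$ scores 0, the left side is at least 1 and the right side is at most 1. Otherwise, category $j$ of a block appears $1-z_u(j)+z_u(j-1)$ times, with indices taken cyclically. Each change from 1 to 0 then contributes $(2\ln2)/n$ to the divergence. Half of the cyclic changes are of this kind, which gives (4).

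Now fix a block, and define an assignment by $\xi_u=z_u(1)$. Consider a group $Q$ of color $g$. Let $\rho_a$ be the left side minus the right side of its equation $a$ under $\xi$. Let $\rho_a(\ell)$ be the same quantity under the assignment $u\mapsto z_u(g,\ell)$.

For a pool of $Q$ in row $\ell$, the sum of $\rho_a(\ell)$ over its equations is the number of members with $z_u(g,\ell)=1$ minus the cap of its 1-item. The overshoot bound for the 1-item makes this sum at most $\Delta$. The bound for the 0-item makes it at least $-\Delta$ minus the number of members who score 0 in that slot. Adding over both signs and all rows,

$$\sum_\ell\Big|\sum_aH_{\ell a}\rho_a(\ell)\Big|\le2\Delta t+\mathrm{miss}_Q. \tag{5}$$

Here $\mathrm{miss}_Q$ counts the zero scores of the users of $Q$ in the slots of color $g$. Note that $\sum_Q\mathrm{miss}_Q\le\sum_u\mathrm{miss}_u$.

Let $\sigma_\ell$ be the sign of $(H\rho)_\ell$, chosen arbitrarily when this entry is zero. Then

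$$\|H\rho\|_1=\sum_\ell\sigma_\ell\sum_aH_{\ell a}\rho_a(\ell)-\sum_a\sum_{u\in a}\sum_\ell\sigma_\ell H_{\ell a}\big(z_u(g,\ell)-\xi_u\big).$$

Up to sign, the function $\ell\mapsto z_u(g,\ell)-\xi_u$ is the indicator of a union of at most $\mathrm{sw}_u$ intervals. Each equation has at most five unknowns, so (5) and property (ii) give

$$\|H\rho\|_1\le2\Delta t+\mathrm{miss}_Q+h\Big(2\sum_{u\in Q}\mathrm{sw}_u+\frac{40t}{\theta^2}\Big).$$

If $\xi$ violates $f_Q$ equations of $Q$, then $\|\rho\|_2\ge\sqrt{f_Q}\ge f_Q/\sqrt w$. Since $t/\sqrt w=\sqrt{300t}\ge16\sqrt t$, property (i) gives $\|H\rho\|_1\ge f_Q\sqrt t$.

We now sum over the groups. Each user lies in at most six groups, $\Gamma t\le600E$, and $h\le2\theta\sqrt t$. Therefore

$$\alpha E\sqrt t\le1200\Delta E+\frac{48000E\sqrt t}{\theta}+24\theta\sqrt t\sum_u(\mathrm{sw}_u+\mathrm{miss}_u).$$

By the choice of $w$ and $\theta$, each of the first two terms on the right is at most $\alpha E\sqrt t/4$. Hence every block satisfies

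$$\sum_u(\mathrm{sw}_u+\mathrm{miss}_u)\ge\frac{\alpha E}{48\theta}.$$

Together with (4) and $N\le2E$, this yields

$$n-F\ge\frac{r\alpha}{192\,\theta n}\ge\frac{\alpha s}{768\,\theta\, Tn}.$$

Since $T$ is an absolute constant times $\Delta^2$, case (b) holds for small enough $\gamma$. □

The same construction gives an example that needs no complexity assumption. It shows that the loss relative to LP in Theorem 3.1 is unavoidable in this range, even with unlimited computation.

**Corollary 4.3.** *For $1\le\Delta\le\gamma\sqrt s$ there is an instance in which each user has two maximally relevant, perfectly calibrated lists, and a fair coin between them respects every cap in expectation. Nevertheless, all lists with overshoot at most $\Delta$ have $F\le\mathrm{LP}-\gamma s/(n\Delta^2)$.*

*Proof.* Apply the construction to disjoint copies of the system $\xi_1+\xi_2=\xi_2+\xi_3=\xi_3+\xi_1=1$. This system is $1/3$-far, so the soundness argument applies. Setting every unknown to $1/2$ solves it fractionally. A fair coin between a user's 0-items and 1-items therefore respects the caps in expectation, and $\mathrm{LP}=n$. □

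### 4.2 Strict caps

**Theorem 4.4.** *There is an absolute constant $\varepsilon_0>0$ such that, for two categories and every fixed $n\ge2$, it is NP-hard to find cap-respecting lists with $F\ge\mathrm{OPT}-\varepsilon_0$. This holds even when all caps equal 1 and the scores take two values.*

*Proof.* For some $\alpha_1>0$, it is NP-hard to find a cut within $\alpha_1E$ edges of the maximum in a 3-regular graph with $E$ edges [6]. Given such a graph, let $h=\lfloor n/2\rfloor$. We use categories 0 and 1, with target $p(1)=h/n\in[1/3,1/2]$.

Each edge has two users, one of type 0 and one of type 1. Each of these users assigns $h$ slots to each endpoint of the edge. If $n$ is odd, the user's remaining slot scores 7 for a private item of category 0.

A vertex $v$ thus owns $6h$ slots, half from each type of user. Number them by $a\in\mathbb Z_{6h}$ so that the parity of $a$ is the type of the user. Create items $(v,a)$ of category $a\bmod2$. Slot $a$ of $v$ scores 7 for the items $(v,a)$ and $(v,a+1)$. All other scores are 0, and all caps are 1.

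Suppose all slots of $v$ score 7. An even cycle has only two perfect matchings, so there is a bit $\xi_v$ such that every slot $a$ of $v$ holds $(v,a+\xi_v)$.

Now consider an edge whose endpoints both have this property and whose users score 7 in every slot. If the two bits differ, both users are perfectly calibrated. If they agree, one user sees no item of category 1 and the other sees $2h$. Their divergences then add up to a number $D_n$ that depends only on $n$, and

$$\ln(3/2)\le D_n\le2\ln3.$$

A cut with $U$ uncut edges therefore gives lists with $7nN-\sum_uF_u=D_nU$.

Conversely, given any cap-respecting lists, take the bits $\xi_v$ where they are defined and choose the others arbitrarily. A slot that scores 0 costs $7>3D_n$, and it excludes at most three edges from the analysis above. The resulting cut has $U$ uncut edges with $D_nU\le7nN-\sum_uF_u$.

Since $N=2E$, lists within $\varepsilon_0$ of OPT give a cut within $2\varepsilon_0E/D_n$ edges of the maximum. We take $\varepsilon_0=\alpha_1\ln(3/2)/2$. □

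Theorems 3.1, 4.1 and 4.4 together prove Theorem 2.1.

## 5 PROVIDER CAPS

A platform may cap the exposure of an artist or a seller rather than that of a single item. Suppose the items are partitioned among providers, and both caps and overshoot refer to the total exposure of a provider's items. One chain of forced changes can now affect the same cap many times, and this changes the rate.

**Theorem 5.1.** *Assume P ≠ NP. There are absolute constants $\gamma',C'>0$ such that, for provider caps and all $n,c\ge2$, the threshold $\varepsilon^*$ is $\Theta(1)$ if $\Delta=0$, is $\Theta(s/(n\Delta))$ if $1\le\Delta\le\gamma's$, and is 0 if $\Delta\ge C's$.*

*Proof.* We begin with the upper bounds. Sections 3.1 and 3.2 use only that the caps are sums of the $x_{ui}$ over disjoint sets of pairs. They apply with providers in place of items in the cap constraints, which covers $\Delta<45K$.

For $\Delta\ge45K$, run Section 3.3 with

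$$\Lambda=\lfloor\Delta/(45K)\rfloor,\qquad L_\beta=(\beta+1)^2\Lambda,\qquad \omega_\beta=2L_\beta.$$

Index the first block of a piece's vector by providers, adding its values over each provider's item edges. After division by $\omega_\beta$ this block has $\ell_1$ norm at most 1, so the Euclidean norm bound still holds. The overshoot is at most

$$1+\sum_{\beta\ge1}4K(\beta+1)^2\Lambda\,2^{-\beta}=1+44K\Lambda\le\Delta.$$

By (3), the loss is at most $96Ks/(n\Lambda)$. If $\Lambda\ge s$, no cycle is cut and the rounds lose nothing.

We turn to the lower bounds. Theorem 4.4 covers $\Delta=0$, since each item may be its own provider. For $1\le\Delta\le s/104$, use the construction of Theorem 4.1 with $w=1$, $t=\Delta+1$ and $H$ the all-ones column, discarding empty pools. Then $T=26t\le s/2$.

In each block, give the $t$ 1-items of an equation to one provider and its $t$ 0-items to another. Every other item is its own provider. A provider's cap is the sum of the caps of its items. Feasibility, completeness and (4) are unchanged.

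Suppose $\xi$ violates an equation whose unknowns all have $\mathrm{sw}_u=\mathrm{miss}_u=0$ in the block. Then one of the equation's two providers exceeds its cap by at least $t>\Delta$, which is not allowed. Each unknown occurs in at most six equations, so for an $\alpha$-far system every block has $\sum_u(\mathrm{sw}_u+\mathrm{miss}_u)\ge\alpha E/6$. By (4),

$$n-F\ge\frac{r\alpha}{24n}=\Omega\Big(\frac{s}{n\Delta}\Big).\qquad\square$$

## 6 LIMITATIONS

The constants are far from optimized. In particular, the range $1\le\Delta\le\gamma\sqrt s$ is empty unless $s$ is very large, so for lists of ten or twenty items our only lower bound is Theorem 4.4. The overshoot at which the loss vanishes is located only up to a constant factor.

The lower bounds use the freedom, present in the model of [1], to give an item unrelated scores in different slots. This suits a page of themed shelves. We have not proved them for scores that are the product of an item's relevance and a position discount.

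The algorithms assume that each item has one category and that all users are known in advance. They bound the average loss over users, not the loss of each user. We have not evaluated them experimentally.

## 7 CONCLUSION AND FUTURE WORK

For single-category items and arbitrary slot-dependent scores, the exact optimality of minimum-cost flow calibration does not extend to users who share exposure caps, unless P = NP. Strict caps force a constant loss in the worst case, while one extra impression per item reduces the loss to $O(s/n)$. The best achievable loss then falls with the square of the permitted overshoot, and it vanishes at an overshoot of order $\sqrt s$. For provider caps it falls with the first power and vanishes at order $s$.

Several questions remain. The exact constant for strict caps lies between $\varepsilon_0$ and $\ln3$. Position-discounted scores may need less overshoot than general ones. It would also be useful to know the trade-off when users arrive one at a time and each list must be chosen immediately.
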